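\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat Q}

\begin{document}

\title{How Much Independence Does the Single Server Queue\\ Need in Heavy Traffic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

\begin{abstract}
When service times have a finite third moment, the exponential approximation of the M/G/1 waiting time has error $O(1-\rho)$ in both the Wasserstein and Kolmogorov metrics. We ask how far the independence assumption can be weakened. Suppose that $1/2\le\rho<1$, that the input is stationary, and that any $k\ge4$ customers have the same joint law as in the M/G/1 queue. We prove that the worst-case error is of order at least $1-\rho+k^{-3/4}$ in the Kolmogorov metric and $1-\rho+k^{-1}$ in the Wasserstein metric, and that both bounds are sharp up to powers of $\log k$. Up to logarithmic factors, the classical rate therefore needs $(1-\rho)^{-4/3}$-wise independence in the first metric, but only $(1-\rho)^{-1}$-wise independence in the second.
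\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60K25; Secondary 60F05; 60G10

\section{Introduction}

Kingman \cite{kingman} showed that the rescaled waiting time of a heavily loaded single server queue is close to exponential. Gaunt and Walton \cite{gw} quantified this by Stein's method, both through the equilibrium coupling of Pek\"oz and R\"ollin \cite{pr} and by comparing generators. To state their result, fix a service time $S\ge0$ with $\E[S]=1$ and $\E[S^3]<\infty$, and let customers arrive at rate $\rho\in[1/2,1)$. Put
\[
\eps=1-\rho,\qquad \mu=\eps/\rho,\qquad \delta=2\mu/\E[S^2].
\]
If $W^*$ is the stationary M/G/1 waiting time and $Z\sim\mathrm{Exp}(1)$, then
\begin{equation}\label{classical}
\dW(\delta W^*,Z)\le C\eps,\qquad \dK(\delta W^*,Z)\le C\eps .
\end{equation}
Here $\dW$ and $\dK$ are the Wasserstein and Kolmogorov distances, that is, the $L^1$ and uniform distances between distribution functions. Throughout, $c$ and $C$ are positive constants that depend only on the law of $S$. The first bound is Theorem 1.1 of \cite{gw}. The second is derived there from an inequality of Brown \cite{brown}, with the observation that the two orders agree.

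Later work has allowed signed summands in the underlying geometric convolution \cite{st}, extended the generator approach to renewal input \cite{bs}, and obtained higher-order bounds for the sojourn time under moment matching \cite{cmm}. These results retain full independence of the input. Since a waiting time is determined by about $\eps^{-2}$ earlier customers, one might expect that this many have to be jointly independent. We show that far fewer suffice, and that the number depends on the metric.

An \emph{input} is a sequence $(S_i,A_i)_{i\in\mathbb Z}$ of service and inter-arrival times. We call it \emph{$k$-wise independent} if any $k$ of the pairs are independent, and each consists of a copy of $S$ and an independent $\mathrm{Exp}(\rho)$ variable. With $U_i=S_i-A_i$, the waiting times are
\[
W_t=\sup_{j\ge0}\,(U_t+U_{t-1}+\dots+U_{t-j+1}),\qquad W=W_0 .
\]
Let $D_{\mathrm K}(k,\rho)$ and $D_{\mathrm W}(k,\rho)$ be the suprema of $\dK(\delta W,Z)$ and $\dW(\delta W,Z)$ over all stationary $k$-wise independent inputs.

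\begin{theorem}\label{main}
There is an absolute constant $\beta$ such that, for all $k\ge4$ and $\rho\in[1/2,1)$,
\begin{align}
c\,(\eps+k^{-3/4})&\le D_{\mathrm K}(k,\rho)\le C\,(\eps+k^{-3/4})(\log k)^\beta,\label{mainK}\\
c\,(\eps+k^{-1})&\le D_{\mathrm W}(k,\rho)\le C\,\big(\eps+k^{-1}(\log k)^\beta\big).\label{mainW}
\end{align}
\end{theorem}

For example, take $k$ of order $\eps^{-1}\log^\beta(1/\eps)$. The $O(\eps)$ Wasserstein bound of Gaunt and Walton then holds for every stationary $k$-wise independent input, whereas the Kolmogorov error can be as large as $\eps^{3/4+o(1)}$. An $O(\eps)$ bound for all such inputs requires $k$ to be at least of order $\eps^{-1}$ in the Wasserstein metric, and $\eps^{-4/3}$ in the Kolmogorov metric. Our value of $\beta$ is large, and we do not know whether any logarithm is needed.

The terms in $k$ cannot be reduced by replacing the exponential law with a better approximation, as the following examples show.

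\begin{theorem}\label{example}
Let $4\le k\le c\eps^{-2}$. There are two stationary ergodic $k$-wise independent inputs whose waiting times satisfy $\dK(W^+,W^-)\ge ck^{-3/4}$. There are also two such inputs with $\dW(\delta W^+,\delta W^-)\ge ck^{-1}$.
\end{theorem}

We review the closest work on limited independence. For a single sum of many $k$-wise independent signs, the worst Kolmogorov error has exponent $1/2$ \cite{bgp,dgjsv}. Bradley and Pruss \cite{bp} showed that stationarity does not restore the central limit theorem for fixed $k$. Random walks with $k$-wise independent steps were studied by Benjamini, Kozma and Romik \cite{bkr}, and Narayanan \cite{nar} bounded the moments of their maxima. For linear probing, a close relative of the queue, the independence needed for constant expected cost is known \cite{ppr,pt}. We know of no published bounds for the law of the waiting time in this setting. Both of our exponents exceed $1/2$, and the proofs use stationarity. Without it, even the Wasserstein error can be of order $k^{-1/2}$ (Remark \ref{nonstat}).

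The exponents have the following informal explanation. On the diffusion scale, a $k$-wise independent input is free to translate a stretch of the path by about $r=k^{-1/2}$. It can therefore choose the sign of the time integral of $h(\delta W_t)$ whenever $h$ oscillates on the scale $r$. A fluctuation thus becomes a bias. If $h$ is a single oscillation of unit height, the fluctuation has size $r^{3/2}$, as in Dobrushin's theorem for additive functionals of mean zero \cite{dob}. If $h$ is a Lipschitz sinusoid, it has size $r^2$.

Several of our tools come from elsewhere. Lemma \ref{cf} is a form of a lemma of Gopalan, Kane and Meka \cite{gkm}. The use of duality and hypercontractivity to make a law exactly $k$-wise independent follows O'Donnell and Zhao \cite{oz}. Adding noise to a $k$-wise independent sequence is an idea of Haramaty, Lee and Viola \cite{hlv}. That a Brownian extremum can be located with polylogarithmically many adaptive observations was shown by Grill, Valko and Munos \cite{gvm}.

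Section \ref{sec2} gives two estimates valid for all $k$-wise independent inputs. Section \ref{sec3} treats the Stein equation of the random walk and its martingale. The lower bounds are proved in Section \ref{sec4} and the upper bounds in Section \ref{sec5}.

\section{Properties of queues with $k$-wise independent input}\label{sec2}

In this section the input is $k$-wise independent with $k\ge4$, and need not be stationary. A star always refers to fully independent input. Let $\Sigma_j=U_0+\dots+U_{1-j}$, so that $W=\sup_{j\ge0}\Sigma_j$.

\begin{lemma}\label{tail}
Let $p$ be even, with $4\le p\le k$.

(i) For each integer $s\ge1$ we can write $\Sigma_j=-\mu j+\Sigma_j'+\Sigma_j''$ for $0\le j\le s$, where $\Sigma''$ is non-negative and non-decreasing, and
\[
\big\|\max_{j\le s}|\Sigma'_j|\big\|_p\le Cp^2\sqrt s,\qquad \E[\Sigma_s'']\le C,\qquad \E[(\Sigma_s'')^2]\le C\sqrt s .
\]

(ii) Let $\Xi_n=\sup_{j\ge n}(\Sigma_j+\mu j/2)$ and $\pi_n=\big(Cp^2/(\mu\sqrt n)\big)^p+C\mu^{-2}n^{-3/2}$. Then
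\[
\P(\Xi_n\ge0)\le\pi_n,\qquad \E(\Xi_n)_+\le\mu n\pi_n,\qquad \E(W-\mu n)_+\le2\mu n\pi_n+C .
\]
In particular, $\E[W]\le C/\eps$.
\end{lemma}

\begin{proof}
Let $\Sigma_j''$ be the sum of the excesses $(S_i-\sqrt s)_+$. Its bounds follow from pairwise independence and $\E[S^3]<\infty$. Up to a bounded deterministic term, $\Sigma_j'$ is the centred sum of the variables $(S_i\wedge\sqrt s)-A_i$. The $p$th moment of a centred sum of $r$ of these is the same as under independence. By Rosenthal's inequality, whose constant is at most $Cp$ \cite{jsz}, its $L^p$ norm is at most $Cp^2\sqrt r+Cp\,r^{1/p}s^{(p-3)/(2p)}$. Each partial sum uses at most one dyadic block of each length, so
\[
\big\|\max_{j\le s}|\Sigma'_j|\big\|_p\le C+\sum_{r=2^i\le s}(s/r)^{1/p}\big(Cp^2\sqrt r+Cp\,r^{1/p}s^{(p-3)/(2p)}\big).
\]
This gives (i), because $s^{-1/(2p)}\log(2s)\le Cp$.

For $s/2\le j\le s$ we have $\Sigma_j+\mu j/2\le(\max|\Sigma'|-\mu s/8)+(\Sigma''_s-\mu s/8)$. For $Y\ge0$ use $\P(Y\ge y)\le y^{-q}\E[Y^q]$ and $\E(Y-y)_+\le y^{1-q}\E[Y^q]$, with $q=p$ for the first term and $q=2$ for the second. Summing over $s=2n,4n,\dots$ proves the bounds on $\Xi_n$. The third bound follows from $W\le\max_{j\le n}|\Sigma_j'|+\Sigma_n''+(\Xi_n)_+$. For the last claim take $p=4$ and $n=\lceil\mu^{-2}\rceil$.
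\end{proof}

\begin{lemma}\label{cf}
There is $c_0>0$ such that, for every finitely supported real sequence with $\sum a_j^2\le c_0k$,
\[
\big|\E[e^{i\sum a_jU_j}]-\E[e^{i\sum a_jU_j^*}]\big|\le2e^{-k/2}.
\]
\end{lemma}

\begin{proof}
Reduce $a_jU_j$ modulo $2\pi$ to $Y_j\in[-\pi,\pi)$, and let $Y=\sum(Y_j-\E[Y_j])$. The summands are bounded and $\E[Y_j^2]\le Ca_j^2$, so $\E[\cosh(eY^*)]\le\exp(C\sum a_j^2)\le e^{k/4}$. Let $l\ge3k/4$ be the largest even integer not exceeding $k$. The first $l$ moments of $Y$ and $Y^*$ agree. By Taylor's theorem the difference is at most $2\E[(Y^*)^l]/l!\le2e^{-l+k/4}$.
\end{proof}

\section{Stein's method for the random walk}\label{sec3}

Fix an integer $b\ge1$ and let $V=b^{-1/2}(U_1^*+\dots+U_b^*)$. Its mean is $-\nu$, where $\nu=\mu\sqrt b$. We assume that $\nu$ is below a sufficiently small constant. Uniformly in $b$ and $\rho$,
\begin{equation}\label{Vfacts}
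\mathrm{Var}(V)\ge1,\qquad \E|V|^3\le C,\qquad \E[e^{-u(V+\nu)}]\le e^{Cu^2}\quad(0\le u\le1/4).
\end{equation}
The inter-arrival times contribute an independent gamma variable to $V$. Hence a sum of $n$ copies of $V$ has density at most $C/\sqrt n$, and the characteristic function of $V$ satisfies $|\varphi(\xi)|\le(1+\xi^2)^{-1/2}$. Write $Pf(y)=\E[f(y+V)]$. The \emph{spectrum} of a bounded function is the support of its Fourier transform. The letter $G$ denotes a standard normal variable independent of everything else.

\subsection{The Stein equation at a single frequency}

\begin{lemma}\label{stein}
Let $\nu\le\omega\le1$, and let $h$ be real, bounded and even, with spectrum in $\{\omega/2\le|\xi|\le2\omega\}$. The equation $f-Pf=h$ has a real solution with spectrum in the same set, such that
\[
\|f^{(j)}\|_\infty\le C\omega^{j-2}\|h\|_\infty\ \ (0\le j\le3),\quad \|f'\|_2\le C\omega^{-1}\|h\|_2,\quad |f'(0)|\le C(1+\nu\omega^{-2})\|h\|_\infty .
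\]
\end{lemma}

\begin{proof}
On $\omega/4\le|\xi|\le4\omega$ we have $|1-\varphi|\ge c\omega^2$ and $|\varphi'|\le C\omega$. Define $f$ by the multiplier $1/(1-\varphi)$, smoothly cut off to this set. Plancherel's identity gives the $L^2$ bound. The kernel of a multiplier $\mathfrak m$ has $L^1$ norm at most $C\|\mathfrak m\|_2^{1/2}\|\mathfrak m'\|_2^{1/2}$, which gives the uniform bounds. Evenness has not been used so far.

Define $f_0$ in the same way from the multiplier $2/(\xi^2\E[V^2])$. It is even and obeys the same uniform bounds. By Taylor's theorem, $f_0-Pf_0=h+e$ with $\|e\|_\infty\le C(\nu/\omega+\omega)\|h\|_\infty$. Since $f_0-f$ is the solution associated with $e$, we get $|f'(0)|=|(f_0-f)'(0)|\le C\omega^{-1}\|e\|_\infty$.
\end{proof}

\subsection{The variance of the Stein martingale}

Given independent increments $V_t$, we consider the free walk $y_t=y_{t-1}+V_t$ and the reflected walk $y_t=(y_{t-1}+V_t)_+$.

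\begin{lemma}\label{occ}
Let the increments be distributed as $V+\eta G$, where $0\le\eta\le1$, and let $I$ be an interval of length $\ell\ge1$. For either walk, from any starting point,
\[
\E\,\#\{0\le t<a:y_t\in I\}\le C\ell(\sqrt a+\nu a).
\]
Consequently, the stationary law of the reflected walk gives mass at most $C\nu\ell$ to $I$.
\end{lemma}

\begin{proof}
In the reflected case we may assume that $I\subset[0,\infty)$. Let $g$ vanish to the left of $I$ and satisfy $g''=\mathbf 1_{I+[0,1]}$. Reflection does not change the value of $g$. By (\ref{Vfacts}) and the smallness of $\nu$, an increment exceeds $c$ with probability at least $c$. Convexity therefore gives
\[
\E[g(y_{t+1})-g(y_t)\mid y_t]\ge c\mathbf 1_I(y_t)-\nu(\ell+1).
\]
Sum over $t$, and use $\E[g(y_a)-g(y_0)]\le(\ell+1)\E(y_a-y_0)_+\le C\ell\sqrt a$, which follows from Doob's inequality. For the last claim, start in stationarity, divide by $a$ and let $a\to\infty$.
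\end{proof}

For either walk with increments distributed as $V$, the conditional variance of $f(y_t)$ given $y_{t-1}=y$ is at most
\[
\Gamma_f(y)=\E\bigg[|V|\int_{-|V|}^{|V|}f'(y+u)^2\,du\bigg].
\]
If $f$ has spectrum in $[-2\omega,2\omega]$, then
\begin{equation}\label{gamma}
\|\Gamma_f\|_\infty\le C\|f'\|_\infty^2,\qquad \sum_{j\in\mathbb Z}\ \sup_{[j/\omega,(j+1)/\omega]}\Gamma_f\le C\omega\|f'\|_2^2 .
\end{equation}
For the second bound, apply $\sup_Ig^2\le|I|^{-1}\int_Ig^2+2\int_I|gg'|$ to $g=f'(\cdot+u)$, and use $\|f''\|_2\le2\omega\|f'\|_2$.

\section{Lower bounds by biasing the Stein martingale}\label{sec4}

\noindent{\bf Proof of Theorem \ref{example}.}
We use Section \ref{sec3} with $b=1$, and treat the two metrics together as cases K and W. We will choose a small constant $\alpha$, then large constants $H$ and $B$. Until they are fixed, $c$ and $C$ do not depend on them. Put
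\[
m=\lceil\eps^{-2}\rceil,\qquad m_1=\lceil\alpha m\rceil,\qquad \theta=\sqrt{Bk/m_1},\qquad x=H\sqrt m .
\]
The constant in the hypothesis $k\le c\eps^{-2}$ is chosen last. We may thus take $m$ as large and $\theta$ as small as we wish. Note that $\theta\sqrt m\ge1$.

\medskip
\noindent\emph{Step 1: the test function.} In case W let $\phi\equiv1$. In case K let $\phi$ be a fixed real Schwartz function with $\phi(0)=1$ and spectrum in $[-1/4,1/4]$. Set
\[
f(w)=\phi(\theta(w-x))\cos(\theta w+\psi),\qquad h=f-Pf.
\]
The quantity $\E[f(-A_0)]-f(0)$ changes sign when $\psi$ increases by $\pi$, so we may choose $\psi$ to make it zero. Lack of memory then gives $\E[f((w+U_0)_+)]=Pf(w)$ for $w\ge0$. Hence $f(W_t)-Pf(W_{t-1})$ is a martingale difference under independent input. By Taylor's theorem and $\mu\le C\theta$,
\begin{equation}\label{hnorm}
\|h'\|_1\le C\theta^2\quad\text{in case K},\qquad \|h'\|_\infty\le C\theta^3\quad\text{in case W}.
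\end{equation}

Let $N=\sqrt m/\theta$ in case K and $N=m$ in case W, and put $v=\theta\sqrt N$. We have $\|f'\|_\infty\le C\theta$, and in case K also $\|f'\|_2^2\le C\theta$. Lemma \ref{occ} and (\ref{gamma}) show that, for either walk, any starting point and $a\le m$,
\begin{equation}\label{L2}
\bigg\|\sum_{t=1}^a\big(f(y_t)-Pf(y_{t-1})\big)\bigg\|_2\le Cv(a/m)^{1/4}.
\end{equation}

\medskip
\noindent\emph{Step 2: the martingale is not small.} Let $\mathcal M(z)$ be the sum in (\ref{L2}) with $a=m$, for the free walk started at $z$. We claim that
\begin{equation}\label{L1}
\E|\mathcal M(z)|\ge cv\qquad\text{for }z\in I_x:=[x-2\sqrt m,\,x+2\sqrt m].
\end{equation}
By compactness in the phase, $[x,x+1/\theta]$ contains an interval of length $c/\theta$ on which $|f'|\ge c\theta$. In case K call this interval $\Omega$. In case W let $\Omega$ be the union of its translates by multiples of $2\pi/\theta$ that lie in $[x,x+\sqrt m]$. Let $\mathcal C$ count the times $t\in(m/2,m]$ at which $y_{t-1}\in\Omega$ and $V_t\in[-3,-2]$.

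As $\theta$ is small, the Berry--Esseen theorem applied to each interval of $\Omega$ gives $\E[\mathcal C]\ge cN$. Also $\E[\mathcal C^2]\le CN^2$. This is trivial in case W, and follows from Lemma \ref{occ} and the Markov property in case K. By the Paley--Zygmund inequality, $\P(\mathcal C\ge cN)\ge c$. At each counted time the martingale difference is $f'(y_{t-1})(V_t+\mu)+O(\theta^2)$, which has modulus at least $c\theta$. The square function $\mathcal S$ of the martingale therefore exceeds $cv$ with probability at least $c$. Burkholder's inequality $u\P(\mathcal S>u)\le3\E|\mathcal M(z)|$ \cite{burk} proves (\ref{L1}).

\medskip
\noindent\emph{Step 3: an oscillating substitute for its sign.} Consider a block of $n=2m+m_1$ independent customers, divided into parts I, II and III of lengths $m$, $m_1$ and $m$. Let $w_1$ be the waiting time at the end of part I if the block starts from zero. Let $\mathcal E$ be the event that the partial sums of the $U_i$ in part I go below $-H\sqrt m$ and that $|w_1-x|\le\sqrt m$. By Donsker's theorem, $\P(\mathcal E)\ge c_H>0$ for large $m$. Put $Y=w_1+\sum_{i\in\mathrm{II}}U_i$, and form the random function $\mathcal M$ from the increments of part III.

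Fix a real even Schwartz function $\Pi_1$ whose Fourier transform is one on $\pm[3/4,5/4]$ and vanishes outside $\pm[1/2,2]$. With $\Pi=\theta\Pi_1(\theta\,\cdot)$ we have $\Pi*\mathcal M=\mathcal M$. Define
\[
g=\Pi*(\mathbf 1_{I_x}\,\mathrm{sign}\,\mathcal M),\qquad\text{so that}\quad \|g\|_\infty\le C,\quad \|\widehat g\|_1\le C\theta\sqrt m .
\]
Condition on an outcome of part I in $\mathcal E$. Then $Y$ is independent of $\mathcal M$, and $\P(Y\in I_x)\ge1/2$ for small $\alpha$. Its density $q$ is a mixture of translates of a reflected gamma density, so $\|q(\cdot-u)-q\|_1\le C|u|/\sqrt{m_1}$. Moreover,
\[
\Pi*(q\mathcal M)(z)=q(z)\mathcal M(z)+\int\Pi(u)\big(q(z-u)-q(z)\big)\mathcal M(z-u)\,du .
\]
Using (\ref{L2}), (\ref{L1}) and $\int|u\Pi(u)|\,du\le C/\theta$, we obtain
\begin{equation}\label{corr}
\E[g(Y)\mathcal M(Y)\mid\mathrm I]=\E\bigg[\int_{I_x}\mathrm{sign}\,\mathcal M\cdot\Pi*(q\mathcal M)\,\bigg|\,\mathrm I\bigg]\ge(c-CB^{-1/2})v\quad\text{on }\mathcal E.
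\end{equation}

\medskip
\noindent\emph{Step 4: exact $k$-wise independence.} Let $d=(\log2)/\rho$, and for $i\in\mathrm{II}$ let $\xi_i$ be the parity of $\lfloor A_i/d\rfloor$. This is a Bernoulli$(1/3)$ variable independent of $A_i-d\xi_i$. Condition on these remainders, on all service times, and on parts I and III. Then $g(Y)=g(y-d\sum\xi_i)$ for a fixed $y$ and a fixed function $g$.

For $\theta/2\le|u|\le2\theta$, put $\lambda=1-|\E[e^{iud\xi_i}]|^2\ge c\theta^2$. The projection of $e^{-iud\sum\xi_i}$ onto polynomials of degree at most $k$ in the bits has squared norm
\[
\sum_{j\le k}\binom{m_1}j\lambda^j(1-\lambda)^{m_1-j}\le2^k(1-\lambda/2)^{m_1}\le2^ke^{-cBk}.
\]
By hypercontractivity, every such polynomial $F$ satisfies $\|F\|_2\le C^k\|F\|_1$ \cite[Section 10.3]{od}. Fourier inversion now gives
\[
|\E[g(Y)F]|\le\gamma_0\|F\|_1,\qquad \gamma_0=C^k\sqrt{Bk/\alpha}\;e^{-cBk}.
\]
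For fixed $\alpha$, the number $\gamma_0$ tends to zero as $B\to\infty$, uniformly in $k$. By the Hahn--Banach theorem there is a real function $r$ of the bits, with $|r|\le\gamma_0$, such that $g(Y)-r$ is orthogonal to every such $F$. Taking the one of least $L^2$ norm makes the choice measurable.

Put $\chi=c_1\mathbf 1_{\mathcal E}(g(Y)-r)$, with $c_1$ small enough that $|\chi|\le1$. Under our conditioning, any function of $k$ customers is a polynomial of degree at most $k$ in the bits. Thus $1+\chi$ and $1-\chi$ are densities of $k$-wise independent blocks. For each sign, concatenate independent copies of the block and shift the origin uniformly over $n$ positions. The two resulting inputs are stationary, ergodic and $k$-wise independent. Let $W^\pm$ be their waiting times.

\medskip
\noindent\emph{Step 5: the bias.} Undo the shift, so that a block occupies $1,\dots,n$. Then $W_0$ is independent of that block and has the same law as $W_n$. Since
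\[
\sum_{t=0}^{n-1}h(W_t)=f(W_0)-f(W_n)+M,\qquad M=\sum_{t=1}^n\big(f(W_t)-Pf(W_{t-1})\big),
\]
we have
\begin{equation}\label{bias}
n\,\E[h(W^\pm)]=\E[(1\pm\chi)M]=\pm\E[\chi M].
\end{equation}
In the last two expectations the customers of the block are independent, while $W_0$ keeps its law under the chosen input.

Split $M=M_{\mathrm I}+M_{\mathrm{II}}+M_{\mathrm{III}}$. The first term does not involve the bits, so $\E[\chi M_{\mathrm I}]=0$. Condition again on an outcome of part I in $\mathcal E$. Then $M_{\mathrm{III}}=\mathcal M(Y)$, unless $W_0>H\sqrt m$ or the partial sums over parts II and III go below $-(H-1)\sqrt m$. By Lemma \ref{tail} and Doob's inequality, these exceptions have probability at most $C/H$. Combining (\ref{L2}), (\ref{corr}) and the Cauchy--Schwarz inequality gives
\[
\E[\chi M]\ge c_1\P(\mathcal E)\big(c-CB^{-1/2}-C\alpha^{1/4}-CH^{-1/2}-C\gamma_0\big)v .
\]
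Now fix $\alpha$, $H$ and $B$ so that the bracket is at least $c/2$. By (\ref{bias}), $\E[h(W^+)]-\E[h(W^-)]\ge cv/m$. Dividing by the norms in (\ref{hnorm}) gives, in the two cases,
\[
\dK(W^+,W^-)\ge c(\theta^2m)^{-3/4}\ge ck^{-3/4},\qquad \dW(\delta W^+,\delta W^-)\ge c(\theta^2m)^{-1}\ge ck^{-1}.
\]
This proves the theorem. \hfill$\Box$

\medskip
\noindent{\bf Proof of the lower bounds in Theorem \ref{main}.}
Independent input is admissible, and $\P(W^*=0)=\eps$, so $D_{\mathrm K}\ge\eps$. The Pollaczek--Khinchine formula gives $\E[e^{-\delta W^*}]=1/(1+y)$, where
\[
y=\frac{2\E[e^{-\delta S}-1+\delta S]}{\delta^2\E[S^2]}\le1-c\delta .
\]
As $\E[e^{-Z}]=1/2$, we have $D_{\mathrm W}\ge c\eps$. For $k\le c\eps^{-2}$, the terms in $k$ follow from Theorem \ref{example} and the triangle inequality. For larger $k$ they are at most $C\eps$. \hfill$\Box$

\begin{remark}\label{nonstat}
The upper bound in (\ref{mainW}) fails without stationarity. In Step 4 take $g(y)=\cos(\theta y)$, alter just one block, and do not shift. Let $t=m+m_1$. Given part I in $\mathcal E$, we have $W_t=Y$ with probability at least $1-C/H$, and $\E[\cos^2(\theta Y)]\ge1/3$ for large $B$. The values of $\E[\cos(\theta W_t)]$ under the two inputs therefore differ by at least $c$. Hence the two laws of $\delta W_t$ are at Wasserstein distance at least $c\delta/\theta\ge ck^{-1/2}$.
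\end{remark}

\section{Upper bounds by comparison with a noisy queue}\label{sec5}

The input is now stationary and $k$-wise independent. By decreasing $k$ we may assume that $k\le\lceil\eps^{-2}\rceil$. Since $\delta\E[W]\le C$, we may also assume that $k$ exceeds a large constant. Put
\begin{gather*}
L=\lceil\log k\rceil,\qquad \Lambda=L^3,\qquad p=2L,\qquad b=\lceil(k\eps)^{-2}\rceil,\qquad \nu=\mu\sqrt b,\\
T=\lfloor\Lambda^2/\nu^2\rfloor,\qquad R=\nu T,\qquad \eta=L^{24}/\sqrt k,\qquad \sigma=\eta\sqrt T.
\end{gather*}
Then $1/k\le\nu\le2(\eps+1/k)\le Ck^{-1/2}$, and $\nu\le3/k$ if $b>1$. Also $T\le k^3$ and $\nu\sigma\le\Lambda\eta\le1$. We write $x\lesssim y$ if $x\le CL^jy$ for an absolute constant $j$. A probability is \emph{negligible} if it is at most $Ce^{-c\Lambda}$. This property survives a union over $k^{O(1)}$ events.

Let $X$ be the two-sided walk with $X_0=0$ and increments $V_t=b^{-1/2}\sum_{(t-1)b<i\le tb}U_i$. Let $N$ be an independent Gaussian walk with $N_0=0$ and centred steps of variance $\eta^2$, and put $Y=X+N$. Let $s_t$ be the point at which $Y$ attains its minimum over $(-\infty,t]$. It exists by Lemma \ref{tail} and is almost surely unique. Define the stationary processes
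\[
Q_t=X_t-\min_{s\le t}X_s,\qquad Q'_t=Y_t-Y_{s_t},\qquad \hQ_t=X_t-X_{s_t}.
\]
Thus $\hQ$ follows the true increments, but is reset to zero whenever the noisy queue $Q'$ empties. We shall compare $Q$ with $\hQ$, and $\hQ$ with $\hQ^*$.

Let $\mathcal H$ be the event that $X_s>0$ and $Y_s>0$ for all $s\le-T$. In Lemma \ref{tail} we have $\pi_{bT}\le(C/L)^{2L}+C\mu\Lambda^{-3}\le C\nu\Lambda^{-3}$. The probability that $N_{-j}\le-\nu j/2$ for some $j\ge T$ is negligible, by the exponential martingale bound. Hence
\begin{equation}\label{horizon}
\P(\mathcal H^c)\le C\nu\Lambda^{-3}\le C/R,\qquad \E(\Xi_{bT})_+\le C\sqrt b,\qquad \E(Q_0-R)_+\le C.
\end{equation}

\subsection{Observing the noisy walk}

Let $J=L^{12}$, so that $\eta^2k=J^4$.

\begin{lemma}\label{noise}
Consider $r\le J$ variables of the form $a^{-1/2}(X_t-X_s)+\eta G$, with fixed $s\le t\le s+a$. The parameters may differ between variables, and the normal terms are independent. Their joint law is within $Ce^{-cJ^2}$, in total variation, of their joint law under independent input.
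\end{lemma}

\begin{proof}
Lemma \ref{cf} applies to the joint characteristic function at $u$ whenever $r|u|^2\le c_0k$. For other $u$ we use the Gaussian factor $e^{-\eta^2|u|^2/2}$. In both cases the characteristic functions differ by at most $2e^{-cJ^3}e^{-\eta^2|u|^2/4}$. By inversion, the densities differ by at most $2\eta^{-r}e^{-cJ^3}$. Integrate over the cube of side $e^{cJ^2/2}$ centred at the common mean, and apply Chebyshev's inequality outside it.
\end{proof}

\begin{lemma}\label{regular}
Consider the following statements, with all times in $[-3T,T]$.
\begin{enumerate}
\item[(a)] For all $s<t$, we have $Y_t-Y_s\ge-3\Lambda\sqrt{t-s}$ and $|N_t-N_s|\le\Lambda\eta\sqrt{t-s}$.
\item[(b)] On every arithmetic progression, of step $d$ say, there are at most $2\Lambda^3$ points at which $Y$ is within $14\Lambda\sqrt d$ of its minimum on that progression.
\end{enumerate}
Statement (a) fails with negligible probability. Under independent input, so does (b).
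\end{lemma}

\begin{proof}
We have $\nu(t-s)\le2\Lambda\sqrt{t-s}$. For independent input, (a) follows from (\ref{Vfacts}) and Chernoff's bound. Lemma \ref{noise} with $r=1$ transfers the bound on $Y$ to our input.

For (b), fix a progression and a point $u$ on it, and let $y=14\Lambda\sqrt d$. Suppose that $u$ is the first of more than $2\Lambda^3$ points as described. Then the walk along the progression from $u$ visits the strip $[Y_u-y,Y_u+y]$ more than $2\Lambda^3$ times before going below it. Select visits successively, each being the first that is at least $\Lambda^2$ steps after the last one selected. The drift is negative. So, by the Berry--Esseen theorem, the walk is below the strip $\Lambda^2$ steps after a selected visit with conditional probability at least $c$. The first $\Lambda$ of these trials must all fail, which has probability at most $(1-c)^\Lambda$. A union bound finishes the proof.
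\end{proof}

An \emph{experiment}, with parameter $1\le a\le T$, is a procedure of the following kind, with all times in $[-3T,T]$. It adaptively chooses at most $10L$ intervals, and learns the position and value of the minimum of $Y$ on each. It then chooses at most $p$ pairs $s\le t\le s+a$, and for each learns $X_t-X_s+\eta\sqrt a\,G$, with a new $G$.

\begin{lemma}\label{experiment}
The laws of the outcome of an experiment under our input and under independent input are at negligible total variation distance.
\end{lemma}

\begin{proof}
We find the minimum on an interval $[s,t]$ by inspecting a few values of $Y$. Start with the candidate set $\{s\}$ and the least power of two $d>t-s$. At step size $d$, inspect the candidates and keep those within $3\Lambda\sqrt d$ of the smallest candidate value. The candidates at step size $d/2$ are the points $u$ and $u+d/2$ in $[s,t]$ for which $u$ was kept. At $d=1$, return the best candidate.

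Under (a), the last point of $s+d\mathbb Z$ not after the true minimiser has value within $3\Lambda\sqrt d$ of the minimum. By induction it is always kept, so the answer is correct. Every kept point is then within $6\Lambda\sqrt d$ of the minimum. If (b) also holds, the whole experiment uses at most $CL^2\Lambda^3\le J$ observations. Stop and report failure if it would use more than $J$.

There are at most $k^{CJ}$ possible lists of inspected times and chosen pairs. Fix one, adjoin time $0$, and sort the inspected times. The observations are a function of the normalised increments of $Y$ between consecutive times and of the final readings. These variables have the form in Lemma \ref{noise}. They also determine whether the procedure uses this list. Summing over lists, the two laws of the stopped procedure differ by at most $Ck^{CJ}e^{-cJ^2}$, which is negligible. In particular, failure has negligible probability for both inputs, as does a violation of (a).
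\end{proof}

\subsection{Near ties and ladder heights}

\begin{lemma}\label{ties}
We have $\dK(Q_0,\hQ_0)\lesssim\nu$. Moreover, $\E[|Q_0-\hQ_0|\wedge R]\le C+\Delta$, where $\Delta\lesssim\eta\sigma$.
\end{lemma}

\begin{proof}
First take independent input. Let $\check Y_j=-Y_{-j}$ for $j\ge0$, and let $\tau$ be its maximiser, so that $Q_0'=\check Y_\tau$. Put $\gamma=2\Lambda\eta$. A \emph{near tie} is an index $j\ge0$ such that
\[
d\le|j-\tau|<2d\quad\text{and}\quad\check Y_j\ge\check Y_\tau-\gamma\sqrt d
\]
for some power of two $d\le T$. Let $\mathcal T$ be the event that there is a near tie. We claim that, for every interval $I$,
\begin{equation}\label{tie}
\P(\mathcal T)\lesssim\eta,\qquad \P(\mathcal T,\ Q_0'\in I)\lesssim\eta\nu(|I|+1).
\end{equation}

Fix $d$, and put $l=\max(1,d/2)$ and $y=7\Lambda\sqrt l$. For multiples $u$ of $l$ with $0\le u\le3T-l$, the variables
\[
B_u=\max_{0\le i\le u}\check Y_i-\check Y_u,\qquad F_u=\check Y_{u+l}-\check Y_u,\qquad B_u'=\max_{u+l\le i\le3T}\check Y_i-\check Y_{u+l}
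\]
are independent. Suppose that $\mathcal H$ and (a) hold and that $j$ is a near tie at scale $d$. Some interval $[u,u+l]$ lies between $j$ and $\tau$. For this $u$ we have $|F_u+B_u'-B_u|\le\gamma\sqrt d$. Applying (a) from time $j\wedge\tau$ also gives $B_u,B_u'\le y$. Since $F_u$ has density at most $C/\sqrt l$, the probability that such a $u$ exists is at most $C\gamma\sum_u\P(B_u,B_u'\le y)$. As $\P(F_u\le y)\ge1/2$, statement (b) yields
\[
\sum_u\P(B_u,B_u'\le y)\le2\,\E\,\#\Big\{u:\check Y_u\ge\max_{[0,3T]}\check Y-2y\Big\}\le C\Lambda^3 .
\]
Summing over $d$ and using (\ref{horizon}) proves the first part of (\ref{tie}).

The path $\check Y$ consists of a geometric number $K\ge0$ of independent ascending ladder segments, followed by an independent final segment. Number the ladder segments backwards from $\tau$, and extend them to an infinite IID sequence independent of $K$. Let $K_0$ be the least number of them which, together with the final segment, contain a near tie. This is a stopping time, and $\mathcal T=\{K\ge K_0\}$. Given this event, the final segment and the first $K_0$ ladder segments, the sum of the remaining $K-K_0$ heights has the law of $Q_0'$. Thus
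\[
\P(\mathcal T,\ Q_0'\in I)\le\P(\mathcal T)\sup_z\P(Q_0'+z\in I),
\]
and Lemma \ref{occ} completes the proof of (\ref{tie}).

Now restrict both $\tau$ and $j$ to $[0,T]$. The restricted maximum and the restricted near-tie event are determined by an experiment, using one interval for $\tau$ and two for each $d$. By Lemma \ref{experiment} and (\ref{horizon}), they satisfy (\ref{tie}) under our input, with $C\nu$ added to each bound.

On $\mathcal H$ and (a), both $Q_0$ and $\hQ_0$ are within $\Lambda\sigma$ of $Q_0'$. If they differ, a minimiser $s\ne s_0$ of $X$ on $[-T,0]$ satisfies $Y_s-Y_{s_0}\le N_s-N_{s_0}$, and so gives a near tie. If a level $x$ separates them, then also $|Q_0'-x|\le\Lambda\sigma$. Therefore $\dK(Q_0,\hQ_0)\lesssim\eta\nu\sigma+\nu\lesssim\nu$. The second claim follows from the first part of (\ref{tie}) and from (\ref{horizon}).
\end{proof}

\subsection{Averaging the high frequencies}

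Fix a real even Schwartz function $\kappa$ whose Fourier transform is one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa_\omega=\omega\kappa(\omega\,\cdot)$. If a bounded $h$ has spectrum in $[-2\omega,2\omega]$ and $0\le u\le1/\omega$, then
\begin{equation}\label{deconv}
h(y)=\E[g(y+uG)]\quad\text{for some $g$ with }\|g\|_\infty\le C\|h\|_\infty .
\end{equation}
To see this, apply the multiplier $\widehat\kappa(\xi/(2\omega))e^{u^2\xi^2/2}$, whose kernel has bounded $L^1$ norm. The next lemma is where stationarity is used.

\begin{lemma}\label{high}
Let $1/\sigma\le\omega\le1$. Let $h$ be real and even, with $\|h\|_\infty\le1$ and spectrum in $\{\omega/2\le|\xi|\le2\omega\}$. Then $|\E[h(\hQ_0)]|\lesssim\eta$. If also $\|h\|_2^2\le C/\omega$, then $|\E[h(\hQ_0)]|\lesssim\eta^{3/2}+\nu$.
\end{lemma}

\begin{proof}
Put $\vartheta=\eta$ in the first case and $\vartheta=\eta^{3/2}$ in the second. Let $a=\lfloor(\omega\eta)^{-2}\rfloor$, so that $a\le T$ and $\eta^2a\le\omega^{-2}\le2\eta^2a$. Let $\hQ^0_t=X_t-X_{s^0_t}$, where $s_t^0$ minimises $Y$ on $[0,t]$. We first show that, for all $w\in\mathbb R$ and $s\le a$,
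\begin{equation}\label{moments}
\bigg\|\sum_{0\le t<s}h(w+X_t)\bigg\|_p\lesssim\vartheta a,\qquad \bigg\|\sum_{0\le t<s}h(\hQ_t^0)\bigg\|_p\lesssim\vartheta a+\sqrt a .
\end{equation}

Begin with independent input. Let $y_t$ denote either $w+X_t$ or $\hQ_t^0$, and take $f$ from Lemma \ref{stein}. With $z_t=y_{t-1}+V_t$,
\begin{equation}\label{decomp}
\sum_{0\le t<s}h(y_t)=f(y_0)-f(y_s)+\sum_{t=1}^s\big(f(z_t)-Pf(y_{t-1})\big)+\sum_{t=1}^s\big(f(y_t)-f(z_t)\big).
\end{equation}
Here $\|f\|_\infty\le C\eta^2a$. The first sum on the right is a martingale, with predictable variation at most $\sum_{t<a}\Gamma_f(y_t)$. By (\ref{gamma}), this is at most $C\omega^{-2}a\le C\eta^2a^2$.

In the second case we improve this. Outside an event of negligible probability, $y$ visits every interval of length $1/\omega$ only $\lesssim\sqrt a/\omega$ times before time $a$. Indeed, for a free or reflected walk, Lemma \ref{occ} and the strong Markov property give an exponential tail, on the scale $\ell(\sqrt a+\nu a)$, for the number of visits to an interval of length $\ell$. Apply this from each time $t<a$ to an interval centred at the current position. This also covers $\hQ^0$, which under (a) is within $\Lambda/\omega$ of the reflected walk $Y_t-Y_{s_t^0}$. Since $\|f'\|_2^2\le C\omega^{-3}$, (\ref{gamma}) shows that the predictable variation is $\lesssim\omega^{-3}\sqrt a\lesssim\eta^3a^2$.

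Freedman's inequality \cite{freedman} states that a martingale $M$ with $M_0=0$ and increments bounded by $B$ satisfies $\P(|M_s|\ge u,\ \langle M\rangle_s\le v)\le2\exp(-u^2/(2v+2Bu))$. In both cases, therefore, our martingale is $\lesssim\vartheta a$ outside an event of negligible probability.

The last sum in (\ref{decomp}) vanishes for the free walk. For $\hQ^0$ it is the sum of $f(0)-f(z_t)$ over the reset times, those $t\ge1$ with $s_t^0=t$. At such a time, with $u=s_{t-1}^0$, we have $-z_t=(Y_u-Y_t)+(N_t-N_u)$. Under (a), the terms $Y_u-Y_t$ lie in $[0,3\Lambda]$ and have sum at most $3\Lambda\sqrt a$. The terms $N_t-N_u$ telescope, and their squares have sum at most $\Lambda^2\eta^2a$. The last sum in (\ref{decomp}) is thus bounded by
\[
|f'(0)|\,\Big|\sum_{\text{resets}}z_t\Big|+C\sum_{\text{resets}}z_t^2\lesssim(1+\nu\omega^{-2})\sqrt a+\eta^2a\lesssim\sqrt a+\eta^2a,
\]
where we used $\nu\sqrt a\le\Lambda$. The exceptional events contribute at most $Ca\,e^{-c\Lambda/p}$ to the $L^p$ norms. This proves (\ref{moments}) for independent input.

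For our input, expand the $p$th power of each sum into at most $a^p$ products $\prod_{i\le p}h(y_{t_i})$. By (\ref{deconv}) with $u=\eta\sqrt a$, each product has the same mean as a function, bounded by $C^p$, of the outcome of an experiment. By Lemma \ref{experiment}, the $p$th moment differs from its value under independent input by at most $(Ca)^pe^{-c\Lambda}\le(\vartheta a)^p$. This proves (\ref{moments}) in general.

Let $M_1$ be the supremum of the modulus of the first sum in (\ref{moments}) over $s\le a$ and $|w|\le k^5$. Let $M_2$ be the maximum modulus of the second over $s\le a$. Since $\|h'\|_\infty\le C$, we may restrict $w$ to $k^{-2}\mathbb Z$ at a cost of $Cak^{-2}$. Taking a maximum over $k^{O(1)}$ variables multiplies an $L^p$ bound by $k^{O(1)/p}\le C$. So $M_1$ and $M_2$ also obey the bounds (\ref{moments}).

Let $\zeta$ be the first $t\ge0$ with $s_t=t$. We have $\hQ_t=\hQ_0+X_t$ for $0\le t<\zeta$, and $\hQ_t=\hQ_t^0$ for $t\ge\zeta$. By stationarity,
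\[
|\E[h(\hQ_0)]|=\frac1a\bigg|\E\sum_{0\le t<a}h(\hQ_t)\bigg|\le\frac{\E[M_1]+2\|M_2\|_p\,\P(\zeta<a)^{1-1/p}}a+\P(|\hQ_0|>k^5).
\]
On $\mathcal H$ we have $|\hQ_0|\le\sum_{-T<t\le0}|V_t|$, so the last probability is at most $C\nu$. Under (a), $\zeta<a$ implies that $Q_0'\le3\Lambda\sqrt a$. Lemmas \ref{occ} and \ref{experiment} and (\ref{horizon}) then give $\P(\zeta<a)\lesssim\nu\sqrt a$. As $\nu\ge1/k$, the same bound holds for the power $1-1/p$ of this probability. Hence $|\E[h(\hQ_0)]|\lesssim\vartheta+\nu$. Since $\nu\lesssim\eta$, both claims follow.
\end{proof}

\subsection{Completion of the proof}

\noindent{\bf Proof of the upper bounds in Theorem \ref{main}.}
Let $h$ be real, bounded and even, with spectrum in $[-1,1]$. Let $\omega_0$ be the largest integer power of two not exceeding $1/\sigma$. Then
\begin{equation}\label{LP}
h=h*\kappa_{\omega_0}+\sum_{\omega_0<\omega\le1}h_\omega,\qquad h_\omega=h*(\kappa_\omega-\kappa_{\omega/2}),
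\end{equation}
where the sum is over $O(L)$ powers of two. On $\mathcal H$, the variable $\hQ_0+\sigma G$ is the outcome of an experiment with $a=T$. By (\ref{deconv}), (\ref{horizon}) and Lemma \ref{experiment}, the means of $h*\kappa_{\omega_0}$ at $\hQ_0$ and $\hQ_0^*$ differ by at most $C\nu\Lambda^{-3}\|h\|_\infty$. To the other terms we apply Lemma \ref{high}, for both inputs. Integration by parts gives
\begin{equation}\label{pieces}
\|h_\omega\|_\infty\le C\omega^{-1}\|h'\|_\infty,\qquad \|h_\omega\|_\infty+\sqrt\omega\,\|h_\omega\|_2\le C\|h'\|_1 .
\end{equation}

\emph{The Wasserstein metric.} Let $g$ be $1$-Lipschitz on $[0,\infty)$ with $g(0)=0$, and put $h=g(|\cdot|\wedge R)*\kappa_{1/2}$. The convolution changes the function by at most $C$, and we have $\|h\|_\infty\le CR$ and $\|h'\|_\infty\le C$. The first term of (\ref{LP}) contributes at most $C$ to the difference of means. The others contribute $\lesssim\sum_\omega\eta/\omega\lesssim\eta\sigma$. Together with (\ref{horizon}) and Lemma \ref{ties}, this gives
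\begin{equation}\label{QW}
\dW(Q_0,Q_0^*)\le C+\Delta',\qquad \Delta'\lesssim\eta\sigma\lesssim\frac1{k\nu}.
\end{equation}

\emph{The Kolmogorov metric.} Let $\phi$ be the convolution of the Fej\'er kernel with the Cauchy density. It is even, has spectrum in $[-1,1]$, and lies between constant multiples of $(1+y^2)^{-1}$. For $x\ge0$ and a suitable $C$, the functions
\[
h^\pm=\mathbf 1_{[-x,x]}*\kappa_{1/2}\pm C\big(\phi(\cdot-x)+\phi(\cdot+x)\big)
\]
satisfy $h^-\le\mathbf 1_{[-x,x]}\le h^+$ and $\|h^\pm\|_\infty+\|(h^\pm)'\|_1\le C$. By (\ref{LP}), (\ref{pieces}) and Lemma \ref{high},
\[
|\E[h^\pm(\hQ_0)]-\E[h^\pm(\hQ_0^*)]|\lesssim\eta^{3/2}+\nu .
\]
By Lemmas \ref{occ} and \ref{ties}, $\hQ_0^*$ lies in any given unit interval with probability $\lesssim\nu$. Hence $\E[(h^+-h^-)(\hQ_0^*)]\lesssim\nu$. A further use of Lemma \ref{ties}, with $Q_0,Q_0^*\ge0$, yields
\begin{equation}\label{QK}
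\dK(Q_0,Q_0^*)\lesssim k^{-3/4}+\nu .
\end{equation}

\emph{Return to the original queue.} If $b=1$, then $W=Q_0$. Suppose that $b>1$, so that $\nu\le3/k$. Apply Lemma \ref{tail}(i) to each of the last $T$ groups of $b$ customers. Since $\Sigma''$ is non-decreasing, rounding an index $j\le bT$ up to a multiple of $b$ lowers $\Sigma_j$ by at most $\sqrt b\,\Theta$, where $\|\Theta\|_p\le\nu+CT^{1/p}p^2\le CL^2$. Therefore
\[
0\le W/\sqrt b-Q_0\le\Theta+(\Xi_{bT})_+/\sqrt b .
\]
The right-hand side has mean at most $CL^2$, and exceeds $\Lambda$ with probability at most $C\nu$. The same holds for independent input. Also, by Lemma \ref{occ}, $Q_0^*$ lies in any given interval of length $\Lambda$ with probability at most $C\nu\Lambda$.

Finally, $\delta\sqrt b\le C\nu$ and $\nu\le2(\eps+1/k)$. For every $b$, (\ref{QW}) and (\ref{QK}) thus give
\[
\dW(\delta W,\delta W^*)\le C(\eps+L^\beta/k),\qquad \dK(W,W^*)\le CL^\beta(\eps+k^{-3/4})
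\]
for an absolute constant $\beta$. Adding the bounds (\ref{classical}) proves the theorem. \hfill$\Box$

\end{document}
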